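# The optimal regret of contact tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkateswaran, Das and McCormick model contact tracing as a Bayesian mortal bandit. There are $N$ arms and $T$ tests, arm $i$ can be pulled $L_i$ times, and the means come from a $\gamma$-regular prior. They propose $\min\{N,T^{\gamma/(\gamma+1)}\}$ as the optimal order of regret. We show that the optimal order depends on the lifetimes and can be polynomially larger. For every $N$, $T$ and vector of lifetimes, and every prior comparable to a Beta distribution, we determine the optimal regret up to one factor of $\log T$. When arms are plentiful we determine it up to a constant for all $\gamma$-regular priors. There it is attained by Adaptive Greedy on the longest-lived arms, while Pilot Sampling has linear regret. When a fixed fraction of all contacts is tested and the mean lifetime $L$ satisfies $\log N\ll L\ll N^2$, we find the exact leading constant under a second-moment condition on the lifetimes. Under the same condition, sublinear regret is possible if and only if $L/\log N\to\infty$.

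## 1 Introduction

A health agency with too few tests must decide whose contacts to trace. Infected people differ in how often they transmit, so each test also says something about the infector. Venkateswaran, Das and McCormick (2023), henceforth VDM, turned this observation into a bandit problem and showed on COVID-19 data that learning about infectors saves many tests.

We ask how much this learning must cost. The answer depends on the lengths of the contact lists. If every case has a single contact, nothing learned from a test can be used again. If every case has more contacts than there are tests, one highly infectious case is enough for the whole campaign. Real lists lie between these extremes, so the agency has to keep finding new good cases as the old ones run out.

Two approaches turn out to be enough. The agency can restrict itself to cases with many contacts and act greedily among them. Alternatively, it can look at every case and work through them in roughly decreasing order of infectivity. We bound the cost of each approach and prove that no policy does much better than the cheaper one.

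Section 2 reviews the model and earlier work. Section 3 states the results, and Section 4 lists open questions. The proofs are in the Supplemental Materials.

## 2 Contact tracing as mortal bandits

An arm is an infected person, a pull tests one of that person's contacts, and the arm dies when no contacts remain. Each pull is compared with the best arm still alive.

VDM give three main bounds on the resulting Bayesian regret.

- Their Theorem 3.2, stated without proof, is a lower bound of order $\min\{N,T^{\gamma/(\gamma+1)}\}$.
- Their Theorem 3.4 bounds Adaptive Greedy by $\tilde O(TN^{-1/\gamma}+N)$, with a larger second term when $\gamma<1$.
- Their Theorem 3.6 bounds Pilot Sampling by $O(\min\{N,T\})$.

They conclude that both algorithms match the lower bound after subsampling. However, the constants in the two upper bounds depend on the mean lifetime. If that mean is held fixed, a subsample of $T^{\gamma/(\gamma+1)}$ arms cannot supply $T$ pulls. Example 3.6 below shows that no policy attains the proposed rate in general.

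### 2.1 Related literature

For immortal Bernoulli arms in unlimited supply, the optimal regret was studied by Berry et al. (1997), Bonald and Proutière (2013) and Chan and Hu (2018). Wang et al. (2008) treat more general rewards. Bayati et al. (2020) proved the lower bound that VDM quote, for immortal arms. They also showed that subsampled Greedy attains it up to logarithms for Bernoulli rewards. We use their idea of following an arm whose sample mean never becomes poor. Jedor et al. (2021) and Overman and Bayati (2026) give further results on greedy rules with immortal arms.

Mortal bandits and the two algorithms above are due to Chakrabarti et al. (2008), who study long-run reward when dead arms are replaced. Tracà et al. (2020) favor long-lived arms during exploration. Jia et al. (2023) give Bayesian rates for arms that arrive and expire in calendar time. Gaucher (2020) allows one pull per arm and learns through covariates.

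Regret $\tilde O(\sqrt{NT})$ is known for sleeping bandits (Kleinberg et al., 2010) and, against an oracle allocation, for rotting bandits (Seznec et al., 2019). Lower bounds in those models are for worst-case instances. Here the means are random and the policy itself decides when arms die.

We use the change of measure of Lai and Robbins (1985). We also use peeling arguments for confidence bounds, as in Audibert and Bubeck (2009) and Garivier and Cappé (2011). Confidence bounds in a Hellinger-type distance appear in Liu et al. (2018).

We make three contributions, which to our knowledge are new. First, we prove a lower bound for every vector of lifetimes. Second, we match it up to a constant when arms are plentiful, and up to $\log T$ always. Third, we obtain an exact constant, including an unavoidable factor $\sqrt{\log(N^2/L)}$, when a fixed fraction of contacts is tested.

## 3 Methodology

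### 3.1 Problem setup and notation

There are $N\ge2$ arms and $T\ge2$ turns. Arm $i$ gives independent $\mathrm{Bern}(\mu_i)$ rewards and is alive until it has been pulled $L_i$ times. No new arms arrive. Replacing $L_i$ by $\min\{L_i,T\}$ changes nothing, so we assume
$$T\ge L_1\ge\dots\ge L_N\ge1,\qquad S_n=\sum_{i\le n}L_i,\qquad S=S_N\ge T .$$
The lifetimes are known and otherwise arbitrary. Random lifetimes independent of the means, as in VDM's analysis of Adaptive Greedy, are covered by conditioning on them.

We work with the failure rates $x_i=1-\mu_i$, which are i.i.d. with distribution function $G$. Let $a_t$ be the arm pulled at turn $t$, and let $x_t^\star$ be the smallest failure rate among arms alive at that turn. The *cost* of the pull is $x_{a_t}-x_t^\star$. As in VDM,
$$R=\sum_{t=1}^T(x_{a_t}-x_t^\star),\qquad BR(\pi)=\mathbb E R .$$
Put $BR^\star=\inf_\pi BR(\pi)$. Policies may be randomized and may know $G$ and $T$.

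Each result uses one of two assumptions.

- **(A1)** The prior is $\gamma$-regular: $G(u)\asymp u^\gamma$ on $[0,1]$, where $\gamma>0$.
- **(A2)** $G$ has a density $g(x)\asymp x^{\gamma-1}(1-x)^{\alpha-1}$ on $(0,1)$, where $\alpha,\gamma>0$.

Assumption (A2) implies (A1). It holds for $\mu\sim\mathrm{Beta}(\alpha,\beta)$ with $\gamma=\beta$. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on the prior.

Define
$$q=\frac TS,\qquad y=q^{1/\gamma},\qquad y_n=\min\Big\{1,\Big(\frac T{S_n}\Big)^{1/\gamma}\Big\},$$
$$N_j=\#\{i:L_i\ge j\},\qquad m_j=q\,(N_j-1)_+ .$$
Thus $q\ge1/N$ is the fraction of available pulls that are made. A policy that knew the means would use arms with failure rates up to about $y$. Our rate is $\Psi$, where
$$V=\min_{1\le n\le N}(n+Ty_n),\qquad Q=\sum_{j=1}^T\min\Big\{m_j\sqrt{\frac yj},\ \frac{m_j^2}{j}\Big\},\qquad \Psi=\min\{V,\ N+Q\}.$$

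### 3.2 A lower bound on Bayesian regret

**Theorem 3.1 (Lower bound).** *Under (A1), $BR^\star\ge c\min\{V,N\}$. Under (A2), $BR^\star\ge c\,\Psi$.*

Since $S_n\le nT$, we have $V\ge cT^{\gamma/(\gamma+1)}$. The first claim therefore contains the lower bound stated by VDM. Its proof does not use that the rewards are Bernoulli. Both claims are proved in Section S1.

**Understanding Theorem 3.1.** Trying $n$ arms costs order $n$. Their lifetimes add up to at most $S_n$, so spending the budget on them means using failure rates of order $y_n$. Meanwhile a better arm is likely to stay alive among the untried ones. This gives $V$.

To do better, a policy must try most arms and exhaust the good ones in nearly the right order. After $j$ pulls, a failure rate near $y$ is known to within about $\sqrt{y/j}$. The $j$th term of $Q$ is the cost of confusing two arms at that distance when both last at least $j$ pulls.

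### 3.3 Adaptive Greedy on the longest-lived arms

**Algorithm 1 ($AG_n$).**

1. Pull each of the arms $1,\dots,n$ once.
2. At each later turn, let $\hat x$ be the smallest empirical failure rate among those of them that are alive.
3. With probability $1-\hat x$, pull an arm attaining $\hat x$. Otherwise pull a random live arm among the $n$, chosen uniformly or in proportion to lifetime.
4. If all $n$ arms die, continue arbitrarily.

For $n=N$ this is the algorithm analyzed by VDM.

**Theorem 3.2 (Bayesian regret of Adaptive Greedy).** *Under (A1), $BR(AG_n)\le n+CTy_n$ for every $n\le N$. In particular, the $n$ attaining $V$ gives regret at most $CV$.*

For $n=N$ the bound is $N+CT(T/S)^{1/\gamma}$. It has no logarithms, no extra term for $\gamma<1$, and no hidden dependence on the lifetimes. When no arm can die, it equals $N+CTN^{-1/\gamma}$. The proof is in Section S2.

### 3.4 Pilot sampling

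Pilot Sampling visits untried arms one at a time. It pulls the current arm a prescribed number of times, at least once. If it sees a success, it continues until the arm or the budget is exhausted. Otherwise it moves on.

**Proposition 3.3 (Pilot Sampling has linear regret).** *Under (A1), for any pilot sizes and any rule for choosing the next untried arm,*
$$BR(\mathrm{Pilot})\ge c\min\{T,\,S-L_1\}.$$

The reason is that one early success commits the policy to an arm that is usually not close to the best. The proof is in Section S3.

### 3.5 Optimistic sampling

Let $\hat x_{ij}$ be the fraction of failures in the first $j$ pulls of arm $i$. Put $\theta_i=\arcsin\sqrt{x_i}$ and $\hat\theta_{ij}=\arcsin\sqrt{\hat x_{ij}}$.

**Algorithm 2 (Optimistic Sampling, $OS$, with widths $b_j$).**

1. If arm $i$ has been pulled $j$ times, give it the index $I_i(j)=\hat\theta_{ij}-b_j$, where $I_i(0)=-\infty$.
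2. At each turn, pull a live arm with the smallest index.

**Theorem 3.4 (Bayesian regret of Optimistic Sampling).** *Under (A2), with $b_j=2\sqrt{3\log T/j}$,*
$$BR(OS)\le C(N+Q)\log T .$$

The proof is in Section S4. Note that
$$Q\le2q\sqrt y\sum_i\sqrt{L_i}\le2\sqrt{qy\,NT}. \tag{1}$$
So $Q$ is far below the generic rate $\sqrt{NT}$ when few of the contacts are tested. Theorems 3.1, 3.2 and 3.4 together give our main result.

**Theorem 3.5 (Optimal regret for all lifetimes).** *Under (A2), for all $N$, $T$ and $L_1,\dots,L_N$,*
$$c\,\Psi\ \le\ BR^\star\ \le\ C\min\{V,(N+Q)\log T\}\ \le\ C\,\Psi\log T .$$
*Under (A1) alone, $BR^\star=\Theta(V)$ whenever $V=O(N)$, and Adaptive Greedy attains this order.*

Choosing $n$, and choosing between the two algorithms, uses the prior only through $\gamma$. The factor $\log T$ cannot simply be deleted. For two immortal arms and a uniform prior, $\Psi\asymp\log T$, while the optimal regret has order $\log^2T$ (Lai, 1987; Kaufmann, 2018).

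**Example 3.6 (What if all lifetimes are equal?).** Let $L_i=L$, $m=T/L$ and $n_0=TL^{-1/(\gamma+1)}$. The two terms of $V$ balance at $n=n_0$, so $V\asymp n_0+Ty$. The two expressions in $Q$ balance at $j\asymp m^2/y$. Hence
$$\Psi\asymp\begin{cases}TL^{-1/(\gamma+1)},&N\ge n_0,\\ N+m\sqrt{yL},&N<n_0,\ m^2\ge yL,\\ N+m^2\log(eyL/m^2),&N<n_0,\ m^2<yL.\end{cases}$$
In the first case $BR^\star\asymp\Psi$. This is the infinite-armed rate for horizon $L$, paid $T/L$ times.

For instance, take $\gamma=1$, $N=T$ and $L=\sqrt T$. The rate proposed by VDM is $T^{1/2}$. The optimal regret has order $T^{3/4}$, and the regret of Pilot Sampling has order $T$.

**Example 3.7 (What if lifetimes are heavy-tailed?).** Let $T\le N$ and $L_i=\min\{T,\lceil(N/i)^{1/a}\rceil\}$, with $0<a<1$. These are Pareto quantiles; VDM simulate the shape $a=0.6$. With constants depending also on $a$, we have $S_n\asymp T\min\{n,NT^{-a}\}$. Since $V\le T+1\le 2N$,
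$$BR^\star\asymp T^{\gamma/(\gamma+1)}+T\,(T^a/N)^{1/\gamma}.$$

### 3.6 Testing a fixed fraction of contacts

In VDM's applications, a sizable share of all contacts is tested. In this regime we can be exact. Write $L=S/N$ for the mean lifetime.

**Theorem 3.8 (Exact regret).** *Assume (A2). Let $N\to\infty$ with $T/S\to p\in(0,1)$ and $\sum_iL_i^2\le BNL^2$ for a fixed $B$. Define $x_p$ by $G(x_p)=p$, and put*
$$\kappa_p=2\int_0^{x_p}\sqrt{x(1-x)}\,dG(x).$$

*(a) If $L/\log N\to\infty$ and $L/N^2\to0$, then*
$$BR^\star=(\kappa_p+o(1))\,\sqrt{\log(N^2/L)}\,\sum_{i=1}^N\sqrt{L_i}.$$
*Optimistic Sampling comes arbitrarily close to this constant, with widths that use neither the prior nor the budget.*

*(b) If $L=O(\log N)$, then $BR^\star=\Theta(T)$.*

*(c) $BR^\star=o(T)$ if and only if $L/\log N\to\infty$.*

The proof is in Section S5. For a uniform prior, equal lifetimes and $p=1/2$, part (a) gives
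$$BR^\star\sim\frac\pi8\,N\sqrt{L\log(N^2/L)}.$$

**Understanding Theorem 3.8.** The benchmark $x_t^\star$ rises above a level $u$ only when every arm below $u$ has died. About $N/\sqrt L$ arms lie within one standard error below $u$, and only one of them can be the last to die. So the chance that a typical one is left behind is at most about $\sqrt L/N$.

Such a small error probability forces the policy to sample the arms just above $u$ as well. It must do so out to $\sqrt{2\log(N/\sqrt L)}$ standard errors, and these pulls make up the regret.

### 3.7 Summary of theoretical results

The optimal regret is within a factor $O(\log T)$ of $\min\{V,N+Q\}$. Adaptive Greedy on the longest-lived arms attains the first term up to a constant. Optimistic Sampling attains the second up to $\log T$, and it is sharp to leading order in the regime of Theorem 3.8(a).

## 4 Discussion

Our results are theoretical and concern regret as VDM define it. They do not conflict with the empirical gains VDM report for Pilot Sampling. Indeed, by Theorem 3.8(b), every policy has linear regret when contact lists are short and a fixed share is tested. Policies then differ only by constant factors.

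Three questions remain open. First, we have not found the exact logarithmic factor in every regime.

Second, one could compare with an oracle that knows the means and runs its own campaign. At every turn the best live arm is at least as good as that oracle's arm, so our upper bounds carry over. Our lower bounds use the best-live-arm benchmark and are not claimed for the oracle.

Third, we have not treated the branching case, in which a positive test creates a new arm.

# Supplemental Materials

Each arm carries an infinite sequence of rewards, and its $j$th pull reveals the $j$th entry. In lower bounds we extend the run beyond turn $T$ by always pulling the lowest-numbered live arm, until all arms are dead. Only the first $T$ turns count toward $R$. Two standard lemmas are collected in Section S6.

## S1 Technical details of the lower bound

### S1.1 Proof of Theorem 3.1 under (A1)

Given the history and the means of the arms already pulled, the untried arms have i.i.d. failure rates with law $G$. Let $K$ be the number of arms pulled by turn $T$, and put $n=\lceil\mathbb EK\rceil$.

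While another untried arm exists, the first pull of an arm has conditional expected cost at least $\mathbb E(x_1-x_2)_+>0$. Hence
$$BR\ge c\,\mathbb E\min\{K,N-1\}\ge cn .$$
If $\mathbb EK>N/8$, we are done. Otherwise $\mathbb P(K>N/2)\le1/4$.

Take $u=c_0y_n$, with $c_0$ so small that $G(2u)\le T/(8S_n)$. Let $H$ be the total lifetime of the pulled arms with $x_i\le2u$. Whether arm $i$ is pulled at all is independent of $x_i$, and the probabilities of being pulled sum to at most $n$. Therefore $\mathbb EH\le G(2u)S_n\le T/8$.

With probability at least $1/2$, both $K\le N/2$ and $H\le T/2$. Given this event, some untried arm has failure rate at most $u$ with probability at least $1-e^{-NG(u)/2}$. This is at least $c$, because $y_n^\gamma\ge1/N$. Such an arm is alive throughout, so at least $T/2$ pulls cost at least $u$ each.

Thus $BR\ge cTy_n$. Together with $BR\ge cn$, this gives $BR\ge cV$. ∎

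### S1.2 Proof of Theorem 3.1 under (A2)

We show that every policy satisfies
$$Q\le C(BR+N). \tag{S1}$$
This suffices. If $V\le N$, then $\Psi=V$ and Section S1.1 applies. If $V>N$, Section S1.1 gives $N\le C\,BR$, and then (S1) gives $N+Q\le C\,BR$.

Take $u=c_0y$, with $c_0\le1/4$ so small that $G(2u)\le q/8$. Let $H_{il}$ be the total lifetime of the arms other than $i,l$ with failure rate at most $2u$. By Markov's inequality, $\mathbb P(H_{il}>T/2)\le1/4$.

*Step 1: close pairs.* Call a power of two $k$ *admissible* if $1/u\le k\le T/8$ and $N_k\ge2$. For such $k$, cut $(u/2,u]$ into $r=\lceil\sqrt{uk}\rceil$ cells of equal length $\delta_k$. Then
$$\tfrac14\sqrt{u/k}\le\delta_k\le\tfrac12\sqrt{u/k}\le u/2 .$$
By (A2), every cell has prior mass $\asymp q/r$. Let $\rho\le1/8$ be the largest of these masses. From the first $N_k$ arms, form $\lfloor N_k/s\rfloor$ fixed disjoint groups of size $s=\min\{N_k,\lfloor1/(2\rho)\rfloor\}\ge2$.

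Two arms $i,l$ in the same group form a *$k$-pair* if:

- $x_i$ and $x_l$ lie in the same cell and differ by at least $\delta_k/3$;
- no other arm of the group lies in that cell;
- $H_{il}\le T/2$.

For two given arms and a given cell, the first condition has probability at least $c(q/r)^2$. The other two conditions are independent of it, and hold together with probability at least $1-s\rho-1/4\ge1/4$. So the expected number of $k$-pairs is at least
$$c\,N_k\,s\,r\,(q/r)^2\ge c\,m_k\min\{1,m_k/r\}. \tag{S2}$$

*Step 2: close pairs are often played in the wrong order.* Call a $k$-pair *inverted* if, in the extended run, its worse arm reaches $k$ pulls first.

Condition on the other means and on the unordered values $\{x_i,x_l\}$. This determines whether $i,l$ form a $k$-pair, and the two assignments of the values are equally likely. Which arm reaches $k$ pulls first is determined by the first $k$ rewards of these two arms, the rewards of the other arms, and the policy's randomization.

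Write $\mathrm{kl}$ for the Bernoulli relative entropy, which satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The relative entropy between the two laws of these data is at most
$$\frac{2k\delta_k^2}{(u/2)(3/4)}\le\frac43 .$$
By Pinsker's inequality, a $k$-pair is inverted with conditional probability at least $(1-\sqrt{2/3})/2>1/11$.

Define
$$Z=\sum_{k\text{ admissible}}\frac{k\delta_k}{6}\,\#\{\text{inverted }k\text{-pairs}\}.$$
Since $k\delta_k\asymp r\asymp\sqrt{yk}$, (S2) gives
$$\mathbb EZ\ge c\sum_{k\text{ admissible}}\min\{m_k\sqrt{yk},\,m_k^2\}. \tag{S3}$$

*Step 3: $R\ge3Z/5$.* In an inverted $k$-pair, pulls $k/2+1,\dots,k$ of the worse arm occur while the better arm is alive. Each costs at least $\delta_k/3$. An arm belongs to at most one $k$-pair for each $k$, so no pull is counted twice. If all these pulls occur by turn $T$, then $R\ge Z$.

Otherwise, both arms of some $k$-pair $\{i,l\}$ have fewer than $k$ pulls after turn $T$. They are alive throughout, and at most $H_{il}+2k\le3T/4$ pulls go to arms with failure rate at most $2u$. Thus $R\ge uT/4$. On the other hand,
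$$Z\le\sum_{i':\,x_{i'}\le u}2L_{i'}\cdot\frac u{12}\le\frac u6\,(H_{il}+2T)\le\frac{5uT}{12}.$$
So $R\ge3Z/5$ in this case too.

*Step 4: summation.* The terms of $Q$ are nonincreasing in $j$. Hence those with $k\le j<2k$ sum to at most $\min\{m_k\sqrt{yk},m_k^2\}$. The terms not covered by an admissible $k$ are of three kinds:

- those with $j<2/u$, which sum to at most $2qN\sqrt{2y/u}\le CN$;
- those with $j>T/8$, which sum to at most $C$, because $m_j\le qS/j\le8$;
- those with $N_j\le1$, which vanish.

Now (S3) and Step 3 give (S1). ∎

## S2 Technical details of Adaptive Greedy sampling

**Proof of Theorem 3.2.** If $S_n<T$, then $y_n=1$ and the bound is trivial. Assume $S_n\ge T$.

Put $\hat x_{i0}=0$ and $M_i=\sup_j\hat x_{ij}$. Given $x_i$, the sample means form a reversed martingale, so Doob's inequality gives $\mathbb P(M_i>v\mid x_i)\le x_i/v$. Hence, for $0<v\le1$,
$$\mathbb P(M_i\le v)\ge G(v/2)/2\ge cv^\gamma .$$

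Let $v^\star\le1$ be the smallest $v$ such that the arms $i\le n$ with $M_i\le v$ have total lifetime at least $T$. Lemma S6.1 gives $\mathbb P(v^\star>v)\le\exp(1-c(v/y_n)^\gamma)$. Integrating over $v$ gives $\mathbb Ev^\star\le Cy_n$.

Fewer than $T$ pulls precede any turn, so some arm $i\le n$ with $M_i\le v^\star$ is always alive. The quantity $\hat x$ in Algorithm 1 is therefore always at most $v^\star$. It follows that the expected number of exploratory pulls is at most $T\,\mathbb Ev^\star$.

Every other pull, whether initial or greedy, goes to an arm whose empirical failure rate is at most $v^\star$. Suppose arm $i$ is pulled $T_i$ times in all, and consider its last non-exploratory pull. Up to and including that pull, the arm has at most $v^\star T_i+1$ failures. So the non-exploratory pulls produce at most $v^\star T+n$ failures in total.

Finally, $BR\le\mathbb E\sum_tx_{a_t}$, which is the expected number of failures. Hence $BR(AG_n)\le n+2T\,\mathbb Ev^\star\le n+CTy_n$. ∎

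## S3 Technical details of Pilot sampling

**Proof of Proposition 3.3.** Suppose visit $s\le N-1$ starts at turn $t_s\le T$ on arm $i$, and put $\lambda_s=\min\{L_i,T-t_s+1\}$. The visit lasts at most $\lambda_s$ turns, and exactly $\lambda_s$ turns if its first pull succeeds. Another untried arm is alive during the whole visit. So the conditional expected cost of the visit is at least
$$\lambda_s\,\mathbb E[\mu_1(\mu_2-\mu_1)_+]=c\lambda_s .$$

If $\lambda_s=T-t_s+1$ for some $s\le N-1$, then $\sum_s\lambda_s\ge T$. Otherwise all of the first $N-1$ visits take place, and $\sum_s\lambda_s\ge S-L_1$. Summing the conditional costs proves the claim. ∎

## S4 Technical details of Optimistic sampling

**Proof of Theorem 3.4.** Since $R\le T$, we may assume $N\le T$. Put $f=3\log T$ and $w_j=\sqrt{f/j}$, so that $b_j=2w_j$.

By Lemma S6.2(i), with probability at least $1-2/T$ we have $|\hat\theta_{ij}-\theta_i|\le w_j$ for all $i\le N$ and $j\le T$. The complement of this event contributes at most $2$ to the regret, and the first pulls contribute at most $N$. From now on we work on this event.

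Consider a pull of arm $i$ after $j\ge1$ earlier pulls. Suppose the best live arm is $l\ne i$, and that it has been pulled $j'\ge1$ times. Then
$$\theta_i-3w_j\le I_i(j)\le I_l(j')\le\theta_l-w_{j'} .$$
Since $\theta_l\le\theta_i$, we get $w_{j'}\le3w_j$. Therefore
$$\theta_l\in J:=[\theta_i-3w_j,\theta_i],\qquad L_l\ge k:=\lceil j/9\rceil. \tag{S4}$$

*Case 1: $\theta_i\le6w_j$.* For a given arm this happens for at most $36f/\theta_i^2$ values of $j$. Each such pull costs at most $x_i\le\theta_i^2$. The total is at most $36fN$.

*Case 2: $\pi/2-\theta_i\le6w_j$.* Here $j\le36f/\mu_i$. By (S4), the pull costs at most $\mu_l=\cos^2\theta_l\le\min\{1,81f/j\}$. So arm $i$ contributes at most $Cf(1+\log(1/\mu_i))$. By (A2), the expected total is at most $CfN$.

*Case 3: neither holds.* Throughout $J$, the sine and cosine are within a factor $2$ of their values at $\theta_i$. Since $(\sin^2\phi)'=2\sin\phi\cos\phi$, the pull costs at most $Cw_j\sin\theta_i\cos\theta_i$.

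The prior density of $\theta_l$ is
$$h(\phi)\asymp\sin^{2\gamma-1}\phi\,\cos^{2\alpha-1}\phi. \tag{S5}$$
So for each fixed $l\ne i$,
$$\mathbb P(\theta_l\in J\mid x_i)\le Cw_j\sin^{2\gamma-1}\theta_i\cos^{2\alpha-1}\theta_i .$$

The best live arm has failure rate at least $x_i/4$. Hence all arms below $x_i/4$ are dead, and their total lifetime is less than $T$. Apply Lemma S6.1 to the arms other than $i$, or other than $i$ and a fixed $l$. These have total lifetime at least $S-2T$. Given the means of the omitted arms, the event therefore has probability at most $Ce^{-cG(x_i)/q}$.

We use this bound in two ways: on its own, and with a union bound over the $N_k-1$ arms $l$ allowed by (S4). Given $x_i$, the expected Case 3 cost of this pull is at most
$$Ce^{-cG(x_i)/q}\min\big\{w_j\sqrt{x_i},\ (N_k-1)\,w_j^2x_i^\gamma\big\}.$$
The variable $U=G(x_i)$ is uniform, and $x_i\le CU^{1/\gamma}$. Also $\mathbb E[U^ae^{-cU/q}]\le Cq^{1+a}$ for $a\in\{1/(2\gamma),1\}$. Hence the unconditional expected cost is at most
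$$Cfq\min\{\sqrt{y/k},\ m_k/k\}.$$

At most $N_k$ arms have $L_i>j$. If $m_k=0$ the bound vanishes, and otherwise $qN_k\le2m_k$. Each $k$ arises from at most nine values of $j$. So Case 3 contributes at most $CfQ$. ∎

## S5 Technical details of the exact regret

In this section, constants may also depend on $p$ and $B$. The constants $c_\epsilon,C_\epsilon$ may further depend on a small fixed $\epsilon>0$. All statements are for sufficiently large $N$.

Put
$$\ell=\log(N/\sqrt L),\qquad W=\sqrt{2\ell}\,\sum_i\sqrt{L_i}.$$
Part (a) says that $BR^\star/W\to\kappa_p$. Under its hypotheses, $\ell\to\infty$ and $\ell/L\to0$. Hölder's inequality gives $S\le(\sum_i\sqrt{L_i})^{2/3}(\sum_iL_i^2)^{1/3}$, and so
$$W\ge N\sqrt{2\ell L/B}. \tag{S6}$$

Suppose each arm is marked independently with the same probability. By Hoeffding's inequality and the bound on $\sum_iL_i^2$, for every $\delta>0$,
$$\mathbb P\big(\text{the total marked lifetime deviates from its mean by at least }\delta S\big)\le2e^{-2\delta^2N/B}. \tag{S7}$$
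In parts (a) and (b) we have $S\le N^3$. Events of exponentially small probability therefore change the expected regret by $o(1)$.

### S5.1 Lower bounds

Let $\Delta_{ij}$ be the cost of the $j$th pull of arm $i$ in the extended run. Let $\Lambda_j(x,z)$ be the log-likelihood ratio of failure rate $x$ against failure rate $z$ for $j$ observations. Write $\mathbb P_x$ for the law of those observations under $x$.

**Lemma S5.1 (Only one arm can be last).** *For every policy, every $j\ge1$, every $\lambda>0$ and all $0<\eta<u<x<1$,*
$$\sum_{i\le N_j}\mathbb P(\Delta_{ij}<x-u\mid x_i=x)\le\frac{e^\lambda}{G(u)-G(u-\eta)}+N\sup_{u-\eta<z\le u}\mathbb P_x\big(\Lambda_j(x,z)>\lambda\big).$$

**Proof.** Let $E_i$ be the event that every arm $l\ne i$ with $x_l\le u$ is dead when arm $i$ receives its $j$th pull. If $x_i=x$ and $\Delta_{ij}<x-u$, then $E_i$ holds.

The events $E_i\cap\{x_i\le u\}$ are disjoint. Indeed, if two of them held, each of the two arms would be dead before the other's $j$th pull. Hence
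$$\sum_{i\le N_j}\int_{u-\eta}^u\mathbb P(E_i\mid x_i=z)\,dG(z)\le1 .$$

The event $E_i$ depends on arm $i$ only through its first $j$ rewards. Changing the law of those rewards gives
$$\mathbb P(E_i\mid x_i=x)\le e^\lambda\,\mathbb P(E_i\mid x_i=z)+\mathbb P_x\big(\Lambda_j(x,z)>\lambda\big).$$
Sum over $i$, and average over $z\in(u-\eta,u]$ with respect to $G$. ∎

We next pass from the extended run to the first $T$ turns. Put $u_0=x_p-2\epsilon$. By (S7), outside an event of exponentially small probability, the arms with $x_i\le x_p-\epsilon$ have total lifetime at most $T$. Assume this holds.

Suppose that $U>0$ pulls of arms with $x_i\le u_0$ occur after turn $T$. Then one such arm is alive during all of the first $T$ turns. Moreover, at least $U$ of the first $T$ pulls go to arms with $x_i>x_p-\epsilon$, and each of these costs at least $\epsilon$. Charging them to the $U$ postponed pulls gives
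$$BR\ge\mathbb E\sum_{i:\,x_i\le u_0}\ \sum_{j\le L_i}\min\{\Delta_{ij},\epsilon\}-o(1). \tag{S8}$$

**Lower bound in Theorem 3.8(a).** Let $x\in[\epsilon,u_0]$ and $\epsilon L\le j\le L/\epsilon$. Apply Lemma S5.1 with
$$d=(1-\epsilon)\sqrt{\frac{2\ell x(1-x)}j},\qquad u=x-d,\qquad\eta=L^{-1/2},\qquad\lambda=(1-\epsilon)\ell .$$
Uniformly in $x$ and $j$, we have $d\to0$ and $\eta=o(d)$.

The first term in the lemma is at most $C_\epsilon\sqrt L\,e^\lambda=C_\epsilon Ne^{-\epsilon\ell}$. For the second, $\Lambda_j(x,z)$ has mean
$$j\,\mathrm{kl}(x,z)=(1+o(1))(1-\epsilon)^2\ell$$
and variance at most $C_\epsilon jd^2\le C_\epsilon\ell$. By Chebyshev's inequality, the second term is at most $C_\epsilon N/\ell$.

Both terms are $o(N)$, uniformly in $x$ and $j$. So (S8) gives
$$BR\ge(1-\epsilon)\sqrt{2\ell}\int_\epsilon^{u_0}\sqrt{x(1-x)}\,dG(x)\sum_{\epsilon L\le j\le L/\epsilon}\frac{N_j-o(N)}{\sqrt j}-o(1).$$

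We have $\sum_{j\ge1}N_j/\sqrt j\ge2\sum_i\sqrt{L_i}-2N$. The terms with $j<\epsilon L$ add up to at most $2N\sqrt{\epsilon L}$. Those with $j>L/\epsilon$ add up to at most $S\sqrt{\epsilon/L}=N\sqrt{\epsilon L}$.

All these estimates are uniform over policies. Using (S6), and then letting $\epsilon\to0$, we obtain $\liminf BR^\star/W\ge\kappa_p$. ∎

**Proof of Theorem 3.8(b).** Take $\epsilon=x_p/4$, $x\in[\epsilon,u_0]$ and $j\le2BL$. For a constant $d\le\epsilon/4$, put $u=x-d$, $\eta=d$ and $\lambda=\frac12\log N$.

We always have $|\Lambda_j(x,z)|\le Cjd$. Since $L=O(\log N)$, this is at most $\lambda$ if $d$ is a small enough constant. The bound in Lemma S5.1 is then $O(\sqrt N)$. Also,
$$\sum_{j\le2BL}N_j\ge S-\frac{\sum_iL_i^2}{2BL}\ge\frac S2 .$$
By (S8), $BR\ge cd\,\big(S/2-O(L\sqrt N)\big)-o(1)$, which has order $T$. The bound $R\le T$ completes the proof. ∎

### S5.2 Upper bounds

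**Upper bound in Theorem 3.8(a).** Run Algorithm 2 with
$$b_j=(1+\epsilon)\sqrt{\frac\ell{2j}}\,\max\Big\{1,\Big(\frac{\epsilon L}j\Big)^{1/4}\Big\}.$$
Put $\theta_0=\arcsin\sqrt{x_p}+\epsilon$, and assume $\theta_0+2\epsilon<\pi/2$.

*Step 1: indices rarely overshoot.* Define
$$O_l=\sup_{j\ge1}\,(I_l(j)-\theta_l)_+,\qquad\tau(s)=\sup_{0<\theta\le\theta_0}\mathbb P(O_l\ge s\mid\theta_l=\theta).$$
We claim that
$$\int_0^\infty2s\,\tau(s)\,ds\le C_\epsilon\frac{e^{-\ell}}L=\frac{C_\epsilon}{N\sqrt L}. \tag{S9}$$

Split the positive integers into consecutive blocks $\{n,\dots,\lfloor(1+\epsilon)n\rfloor\}$. For the block starting at $n$, let $b$ be the width formula evaluated at $(1+\epsilon)n$. Let $D$ be as in Lemma S6.2. By parts (ii) and (iii) of that lemma, an overshoot of at least $s>0$ within the block has probability at most
$$\exp\big(-nD(\theta+b,\theta)-ns^2\big).$$
The probability is zero if $\theta+b+s>\pi/2$.

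If $n\ge\epsilon L/16$, then $b\to0$ uniformly, and $nb^2\ge(1+\epsilon)\ell/2$. Lemma S6.2(iv) gives $nD(\theta+b,\theta)\ge\ell$. So the block contributes at most $e^{-\ell}/n$ to the integral in (S9).

If $n<\epsilon L/16$, put $z=\sqrt{\epsilon L/n}>4$. Lemma S6.2(i) gives
$$nD(\theta+b,\theta)\ge nb^2\ge\ell z/2\ge\ell+z/4 .$$
So the block contributes at most $e^{-\ell}z^2e^{-z/4}/(\epsilon L)$.

Successive values of $n$ grow by a factor of at least $1+\epsilon$. Summing over the blocks proves (S9).

*Step 2: splitting the cost of a pull.* Mark arm $l$ if $\theta_l\le\theta_0$ and $O_l\le\epsilon$. By (S9), the marking probability tends to $G(\sin^2\theta_0)>p$. By (S7), we may assume that the marked arms have total lifetime at least $T$. Then a marked arm is alive at every turn.

Consider a pull of arm $i$ after $j\ge1$ earlier pulls, and put $v=I_i(j)$. Comparison with a live marked arm shows that $v\le\theta_0+\epsilon$. The best live arm $l$ satisfies $\theta_l\le\theta_0$ and $v\le\theta_l+O_l$. If $v>\theta_l$, then
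$$\sin^2v-\sin^2\theta_l\le v^2-\theta_l^2\le2\theta_l(v-\theta_l)+O_l^2 .$$
So the pull costs at most $X_{ij}+Y_{ij}$, where
$$X_{ij}=\mathbb I\{v\le\theta_0+\epsilon\}\,\big(x_i-\sin^2(v_+)\big)_+,$$
$$Y_{ij}=\sum_{l\ne i}\mathbb I\{\theta_l\le\theta_0,\ 0<v-\theta_l\le O_l\}\,\big(2\theta_l(v-\theta_l)+O_l^2\big).$$
These variables are nonnegative and are defined from the reward sequences, whether or not the pull occurs. Hence
$$BR\le N+o(1)+\sum_i\sum_{1\le j<L_i}\mathbb E(X_{ij}+Y_{ij}).$$

*Step 3: the terms $Y_{ij}$.* For $l\ne i$, the index $v$ is independent of $(\theta_l,O_l)$. By (S5), $\phi\,h(\phi)\le C_\epsilon$ on $(0,\theta_0]$.

Condition on $v$ and substitute $s=v-\theta_l$. The part $2\theta_l(v-\theta_l)$ of each summand then has expectation at most $C_\epsilon\int2s\tau(s)\,ds$. The part $O_l^2$ has expectation at most $\int2s\tau(s)\,ds$.

By (S9), $\mathbb EY_{ij}\le C_\epsilon/\sqrt L$. There are at most $NL$ pairs $(i,j)$, so these terms total at most $C_\epsilon N\sqrt L=o(W)$.

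*Step 4: the terms $X_{ij}$.* Put $\xi=|\theta_i-v|$. The first two derivatives of $\sin^2$ are bounded by $1$ and $2$, so
$$X_{ij}\le\min\{\xi,\ \xi\sin2\theta_i+\xi^2\}.$$
By Lemma S6.2(i),
$$\mathbb E[\xi\mid\theta_i]\le b_j+\sqrt{2/j},\qquad\mathbb E[\xi^2\mid\theta_i]\le2b_j^2+4/j .$$
The terms with $j<\epsilon L$ therefore total at most $CN\sqrt{\epsilon L\ell}\le C\sqrt\epsilon\,W$.

For $j\ge\epsilon L$, the two moment bounds are $(1+o(1))b_j$ and $o(b_j)$, uniformly in $j$. If $\theta_i>\theta_0+2\epsilon$, then $X_{ij}>0$ requires $\xi>\epsilon$, so $X_{ij}\le\xi^2/\epsilon$. Therefore
$$\mathbb EX_{ij}\le b_j\,\big(\kappa_{p,\epsilon}+o(1)\big),\qquad\kappa_{p,\epsilon}:=\mathbb E\big[\sin2\theta_1\,\mathbb I\{\theta_1\le\theta_0+2\epsilon\}\big].$$
Also $\sum_{\epsilon L\le j<L_i}b_j\le(1+\epsilon)\sqrt{2\ell L_i}$.

Combining the steps,
$$\limsup\frac{BR(OS)}W\le(1+\epsilon)\,\kappa_{p,\epsilon}+C\sqrt\epsilon .$$
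Since $\sin2\theta_1=2\sqrt{x_1(1-x_1)}$, the right side tends to $\kappa_p$ as $\epsilon\to0$. ∎

**Proof of Theorem 3.8(c).** If $L/\log N$ does not tend to infinity, apply part (b) along a subsequence.

Now suppose that $L/\log N\to\infty$. Along the instances with $L\le N$, part (a) gives $BR^\star=O(N\sqrt{L\log N})=o(T)$. Along those with $L>N$, Theorem 3.4 and (1) give $BR^\star=O(N\sqrt L\log L)=o(T)$. ∎

## S6 Some useful results

**Lemma S6.1.** *Consider a set of arms with lifetimes at most $T$ and total lifetime $S'$. Mark each independently with probability at least $\rho$. Then the marked arms have total lifetime less than $T$ with probability at most $\exp(1-\rho S'/(2T))$.*

**Proof.** Let $H$ be the total marked lifetime. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
$$\mathbb Ee^{-H/T}\le\prod_i\Big(1-\frac{\rho L_i}{2T}\Big)\le e^{-\rho S'/(2T)}.$$
Markov's inequality finishes the proof. ∎

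**Lemma S6.2.** *Let $D(a,\theta)=\mathrm{kl}(\sin^2a,\sin^2\theta)$ for $a\in[0,\pi/2]$ and $\theta\in(0,\pi/2)$. Given $\theta_i=\theta$, the following hold.*

*(i) $D(a,\theta)\ge(a-\theta)^2$. Consequently $\mathbb P(|\hat\theta_{ij}-\theta|\ge s)\le2e^{-js^2}$ and $\mathbb E(\hat\theta_{ij}-\theta)^2\le2/j$.*

*(ii) For $a\ge\theta$, $\mathbb P(\sup_{j\ge n}\hat\theta_{ij}\ge a)\le e^{-nD(a,\theta)}$.*

*(iii) For $b,s\ge0$ with $\theta+b+s\le\pi/2$, $D(\theta+b+s,\theta)\ge D(\theta+b,\theta)+s^2$.*

*(iv) For fixed $\theta_0<\pi/2$, $D(\theta+b,\theta)\ge(2-o(1))b^2$ as $b\downarrow0$, uniformly in $\theta\le\theta_0$.*

**Proof.** (i) The Hellinger affinity of the two Bernoulli laws is $\cos(a-\theta)$. Jensen's inequality gives $D(a,\theta)\ge-2\log\cos(a-\theta)\ge(a-\theta)^2$. The other claims follow from Chernoff's bound and integration.

(ii) For $\lambda>0$, the sequence $(e^{\lambda n\hat x_{ij}})_{j\ge n}$ is a reversed submartingale. Apply Doob's inequality and optimize over $\lambda$, as in Chernoff's bound.

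(iii) For $z\ge x$,
$$\mathrm{kl}(z,x)=\int_x^z\frac{z-w}{w(1-w)}\,dw .$$
Splitting the integral at $x'\in[x,z]$ gives $\mathrm{kl}(z,x)\ge\mathrm{kl}(x',x)+\mathrm{kl}(z,x')$. Now apply (i) to the last term.

(iv) Put $a=\theta+b$. Substituting $w=\sin^2\phi$ in the same integral gives
$$D(a,\theta)=4\int_\theta^a\big(\cos(a-\phi)+\cot(2\phi)\sin(a-\phi)\big)\sin(a-\phi)\,d\phi .$$
For small $b$, $\cot2\phi$ is bounded below on $(0,\theta_0+b]$. So the first factor in the integrand is at least $1-O(b)$, uniformly in $\theta$. Finally, $4\int_\theta^a\sin(a-\phi)\,d\phi=4(1-\cos b)\sim2b^2$. ∎
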